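# STABLE BARRIER-PROJECTION METHODS IN DEGENERATE NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Evtushenko and Zhadan proved local convergence of their stable barrier-projection method for problems with equality and nonnegativity constraints. They assumed linear independence of the active gradients, strict complementarity and second-order sufficiency. We extend their theorem in two ways.

For twice continuously differentiable data, second-order sufficiency is enough, provided that the nonlinear equations are nondegenerate relative to the linear constraints, which may themselves be degenerate. For transformations of quadratic type, the flow and its Euler scheme with a small step then converge linearly from nearby positive points if some multiplier is strictly complementary. Otherwise the error of every such trajectory has exact order $1/t$.

For analytic data and transformations of quadratic type, the flow needs only the Mangasarian–Fromovitz condition. If it holds on a compact feasible level set, every trajectory starting below that level, at a positive point with small logarithmically weighted infeasibility, converges to a Karush–Kuhn–Tucker point. Asymptotic stability in the weighted sense is then equivalent to strict local minimality. Examples show that here analyticity cannot be replaced by infinite differentiability, the weight cannot be dropped, and a constant Euler step can leave the orthant.

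KEY WORDS: nonlinear programming, barrier-projection method, space transformation, degeneracy, strict complementarity, Mangasarian–Fromovitz condition, Lyapunov function, Łojasiewicz inequality

## 1 INTRODUCTION

The aim of this paper is to find out how much regularity the stable barrier-projection method of Evtushenko and Zhadan [11] needs. The method solves one linear system at each point and admits infeasible starting points. Its basic convergence result, Theorem 3.2 of [11], is proved by linearization. At a degenerate solution this approach fails. Without strict complementarity the linearization is singular, and without linear independence the formula for the vector field is undefined at the solution. We use Lyapunov functions instead. The main results are Theorem 3.1 for smooth problems and Theorems 4.1 and 4.2 for analytic problems.

Several lines of work are close to ours. The exponential transformation, which Theorem 3.2 of [11] excludes, was studied by Smirnov [19]. Without sign constraints the method belongs to the family now called landing methods [13]. For linear constraints and feasible starting points it is a Hessian Riemannian gradient flow [3], with the Hessian barrier algorithm [6] and mirror descent as discretizations.

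For Bregman methods on convex sets, Azizian, Iutzeler, Malick and Mertikopoulos [5] obtained local upper bounds without strict complementarity. Their one-dimensional examples already display the rates $t^{-1/\alpha}$ found below. The effect of squared variables on Łojasiewicz exponents is analyzed in [16]. Chen and So [8] and Chen, Fan and So [7] proved convergence of bounded Bregman iterates and mirror flows to stationary points, for subanalytic or definable objectives on convex feasible sets.

For nonlinear equations, Ding and Toh [9] considered the feasible flow. They assume that the projected inverse metric extends continuously to the boundary, and they exclude spurious limit points by complementarity or isolation conditions. Allibhoy and Cortés [2] proved stability under the Mangasarian–Fromovitz condition for a different flow, which requires a quadratic program with inequalities at each point.

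Our results go beyond these in four respects.

1. For constraints that may be nonlinear, degenerate in their linear part, and violated at the start, we obtain the order of convergence of every nearby positive trajectory. Under the assumptions of Theorem 3.1 and for transformations of quadratic type, strict complementarity is necessary and sufficient for a linear rate.

2. For analytic problems we prove convergence of the flow, from nearly feasible positive points, under the Mangasarian–Fromovitz condition alone. The multiplier estimates may then be unbounded near the solution. We handle this with a Lyapunov function containing a logarithmic term and a Łojasiewicz inequality that is uniform over the perturbed constraints met by the trajectory.

3. In the same setting we obtain a necessary and sufficient condition for stability.

4. We construct an infinitely differentiable problem that satisfies the assumptions of [11], except that linear independence is replaced by the Mangasarian–Fromovitz condition. Some of its strictly feasible trajectories start arbitrarily near the solution and have no Karush–Kuhn–Tucker limit point.

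## 2 THE STABLE BARRIER-PROJECTION METHOD

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ x\in X=\{x\in\mathbb R^n_+:\ g(x)=0_m\},\tag{1}$$

where $f$ and $g$ are twice continuously differentiable. Put $L(x,u)=f(x)+u^\top g(x)$. We write $g_x$ for the Jacobian matrix and $D(w)$ for the diagonal matrix with diagonal $w$. A point is *positive* if all its coordinates are positive. The letters $c,C$ denote positive constants that may change from line to line.

A componentwise space transformation $x^i=\xi^i(y^i)$ enters the method only through the functions $\theta^i(x^i)=(d\xi^i/dy^i)^2$. Let

$$G=D(\theta(x)),\qquad J=G^{1/2},\qquad \Gamma=g_xGg_x^\top ,$$

and fix $\tau>0$. The method of [11] is the system

$$\frac{dx}{dt}=\Psi(x)=-Gv,\qquad v=L_x(x,u(x)),\qquad \Gamma u(x)+g_xGf_x=\tau g,\tag{2}$$

together with its Euler scheme

$$x_{k+1}=x_k+h\Psi(x_k).\tag{3}$$

Both are defined at positive points where $g_x$ has rank $m$. Since $g_x\Psi=-\tau g$, solutions of (2) satisfy

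$$g(x(t))=e^{-\tau t}g(x_0).\tag{4}$$

We use the following conditions on the transformation.

$\mathbf T_\alpha$. *Each $\theta^i$ is positive and locally Lipschitz on $(0,\infty)$, and $cs^\alpha\le\theta^i(s)\le Cs^\alpha$ for $0<s\le1$.*

$\mathbf T_*$. *Condition $\mathbf T_1$ holds, and the limits $\kappa^i=\lim_{s\downarrow0}\theta^i(s)/s$ exist.*

Condition $\mathbf T_*$ corresponds to $\mathbf C_3$ in [11], and we say that such transformations are of *quadratic type*. The quadratic transformation itself has $\theta^i(s)=s$. The exponential transformation has $\theta^i(s)=s^2$ and satisfies $\mathbf T_2$.

For $x_*\in X$ let $N=\{i:x_*^i=0\}$, and let $B$ be the complementary index set.

**Definition 1.** *A point $x_*\in X$ is stationary if $D(x_*)L_x(x_*,u_*)=0$ for some $u_*$. If also $L_x(x_*,u_*)\ge0$, then $x_*$ is a Karush–Kuhn–Tucker (KKT) point and $u_*$ is a multiplier. The strict complementarity condition (SCC) holds if some multiplier has $L_{x^i}(x_*,u_*)>0$ for all $i\in N$. The second-order sufficient condition (SOSC) holds if, for some multiplier, $w^\top L_{xx}(x_*,u_*)w>0$ for all nonzero $w$ in the cone*

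$$\mathcal K=\{w:\ g_x(x_*)w=0,\ \ w_N\ge0,\ \ f_x(x_*)^\top w=0\}.$$

**Definition 2.** *At $x_*\in X$ we distinguish three constraint qualifications.*

- *LICQ: the gradients of the equations and of the active bounds are linearly independent.*
- *The partial qualification (PCQ): $g$ splits into two possibly empty blocks $g_1,g_2$, where $g_1(x)=A(x-x_*)$ with $A$ of full row rank, and $g_{2x}(x_*)$ is surjective on the subspace $Y=\{w:Aw=0,\ w_N=0\}$.*
- *The Mangasarian–Fromovitz qualification (MFCQ): $g_x(x_*)$ has rank $m$, and $g_x(x_*)d=0$ for some $d$ with $d_N>0$.*

LICQ implies both PCQ and MFCQ. PCQ also holds at every feasible point of every problem whose equations are linear and of full row rank.

**Definition 3.** *The point $x_*$ is stable if for each $\varepsilon>0$ all trajectories from positive points sufficiently near $x_*$ exist for all times, are positive, and stay within $\varepsilon$ of $x_*$. It is asymptotically stable if they also converge to $x_*$.*

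Without SCC a restriction to the orthant is unavoidable, as the equation $\dot x=-x^2$ shows.

Theorem 3.2 of [11] asserts that LICQ, SCC, SOSC and $\mathbf T_*$ imply asymptotic stability for (2) and local linear convergence of (3) for small $h$.

## 3 PROBLEMS WITHOUT STRICT COMPLEMENTARITY

We treat (2) and (3) together. For $h>0$ put $x(t)=x_k$ at $t=kh$, and for a function $\varphi$ put

$$\partial_h\varphi(x)=h^{-1}[\varphi(x+h\Psi(x))-\varphi(x)].$$

The value $h=0$ stands for the flow, and $\partial_0$ is the derivative along it. Constants do not depend on $h$. In this section $z=x-x_*$ and

$$\bar u=-\Gamma^{-1}g_xGf_x,\qquad M=g_x^\top\Gamma^{-1}g_x,\qquad \bar v=L_x(x,\bar u)=(I-MG)f_x .$$

Multiplier vectors are split into blocks $u_1,u_2$ in the same way as $g$. We need the theorem of Stewart [20] and Todd [21]: if $A$ has full row rank, then $(AGA^\top)^{-1}AG$ is bounded over all positive diagonal matrices $G$.

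**Lemma 3.1.** *Let PCQ hold at $x_*$, and let $\mathbf T_\alpha$ hold with $\alpha\ge1$. For positive $x$ near $x_*$ the matrix $\Gamma$ is invertible, and:*

*(a) $\Gamma^{-1}g_xG$, $MG$ and $\bar u$ are bounded, and $|M_{ij}|\le C/\max(\theta^i,\theta^j)$;*

*(b) $|\Psi^i|\le Cx^i$ for all $i$, and $v$ is bounded if $\alpha=1$;*

*(c) if $u_*$ is a multiplier at $x_*$, then $\|\bar v_B\|+\|v_B\|+\|\bar u_2-u_{*2}\|\le C\|z\|$.*

**Proof.** Choose a matrix $S_0$ with columns in $Y$ such that $g_{2x}(x_*)S_0=I$, and put $S=S_0(g_{2x}(x)S_0)^{-1}$. Then $AS=0$, $g_{2x}S=I$, and the rows of $S$ with indices in $N$ vanish. Every $u$ satisfies $u_2=S^\top g_x^\top u$, so

$$\|u_2\|\le C\|(g_x^\top u)_B\|.\tag{5}$$

As $A$ has full row rank, (5) shows that $g_x$ has rank $m$.

(a) Let $\|w\|\le1$ and $u=\Gamma^{-1}g_xGw$. The vector $Jg_x^\top u$ is an orthogonal projection of $Jw$, hence bounded. For $i\in B$ the numbers $\theta^i$ are bounded away from zero, so (5) bounds $u_2$. The first block of the equations for $u$ gives

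$$u_1=(AGA^\top)^{-1}AG(w-g_{2x}^\top u_2),$$

which is bounded too. Thus $\Gamma^{-1}g_xG$, $MG$ and $\bar u$ are bounded. The bound on $M_{ij}$ follows because $M$ is symmetric.

(b) Put $\tilde z=z+S(g_2(x)-g_{2x}(x)z)$. Then $g=g_x\tilde z$, $\tilde z_N=x_N$ and $\|\tilde z\|\le C\|z\|$. In particular $|\tilde z^j|\le Cx^j$ for all $j$, and

$$v=\bar v+\tau M\tilde z.\tag{6}$$

Since $\alpha\ge1$,

$$\theta^i|M_{ij}|x^j\le Cx^j\min\{1,(x^i/x^j)^\alpha\}\le Cx^i .$$

As $\bar v$ is bounded, this gives $|\Psi^i|\le Cx^i$. If $\alpha=1$, then $|M_{ij}|x^j\le C$, so $v$ is bounded.

(c) Let $v_*=L_x(x_*,u_*)$. Since $(I-MG)g_x^\top=0$,

$$\bar v=(I-MG)L_x(x,u_*)=v_*-MGv_*+O(\|z\|).\tag{7}$$

Here $v_{*B}=0$ and $\|Gv_*\|\le C\|z\|$, and the rows of $M$ with indices in $B$ are bounded. So (7) and (6) give the bounds on $\bar v_B$ and $v_B$. The last bound follows from (5) applied to $\bar u-u_*$, because $g_x^\top(\bar u-u_*)=\bar v-L_x(x,u_*)$. $\square$

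Take any $K\ge1+\sup\|\bar u\|$ and introduce

$$F=f-f(x_*)+K\|g\|,\qquad \Delta=\|J\bar v\|^2+\tau\|g\|.$$

**Lemma 3.2.** *Under the assumptions of Lemma 3.1 there is $h_*>0$ such that*

$$\partial_hF\le-\Delta/2\tag{8}$$

*for $0\le h\le h_*$ and positive $x$ near $x_*$. If $x_*$ is a strict local minimizer of $F$ on $\mathbb R^n_+$, then $h_*$ can be chosen so that $x_*$ is stable for all these $h$.*

**Proof.** We have $\Psi=-G\bar v-\tau Gg_x^\top\Gamma^{-1}g$ and $g_xG\bar v=0$. Hence

$$f_x^\top\Psi=-\|J\bar v\|^2+\tau\bar u^\top g,\qquad \|\Psi\|^2\le C\Delta .$$

For $h\tau\le1$, Taylor's formula gives $\partial_h\|g\|\le-\tau\|g\|+Ch\|\Psi\|^2$ and $\partial_hf\le f_x^\top\Psi+Ch\|\Psi\|^2$. Thus $\partial_hF\le-(1-Ch)\Delta$, which proves (8).

Choose $\rho$ so that these estimates hold for $\|z\|\le2\rho$, and so that $F>0$ when $x\ge0$ and $0<\|z\|\le2\rho$. Let $F_1>0$ be the minimum of $F$ over $x\ge0$ with $\rho\le\|z\|\le2\rho$. By Lemma 3.1(b), the flow cannot reach the boundary of the orthant in finite time. For small $h$, an Euler step preserves positivity and has length less than $\rho$. Hence the set $\{x>0:\|z\|<\rho,\ F<F_1\}$ is invariant. Stability follows, since $F$ does not increase and vanishes only at $x_*$ on the closure of this set. $\square$

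**Theorem 3.1.** *Let PCQ and SOSC hold at a KKT point $x_*$ of Problem (1), and let $\mathbf T_\alpha$ hold with $1\le\alpha\le2$. There is $h_*>0$ such that $x_*$ is asymptotically stable for (2), and for (3) with $0<h\le h_*$. All trajectories from positive points sufficiently near $x_*$ have the following properties, with constants independent of $x_0$ and $h$.*

*(a) $\|x(t)-x_*\|\le C(1+t)^{-1/\alpha}$ and $|f(x(t))-f(x_*)|+\|g(x(t))\|\le C(1+t)^{-2/\alpha}$.*

*(b) If $\alpha=1$ and SCC holds, then $\|x(t)-x_*\|\le Ce^{-ct}$.*

*(c) If $\mathbf T_*$ holds and SCC fails, then*

$$c\le\liminf_{t\to\infty}t\|x(t)-x_*\|\le\limsup_{t\to\infty}t\|x(t)-x_*\|\le C .$$

**Proof.** By (5), all multipliers have the same block $u_{*2}$ and therefore the same Hessian $H=L_{xx}(x_*,u_*)$. Fix a multiplier, taking a strictly complementary one if possible. Put

$$v_*=L_x(x_*,u_*),\qquad Q=\|z\|^2+v_*^\top z+\|g\|.$$

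All three terms of $Q$ are nonnegative for $x\ge0$.

*Upper bounds.* By SOSC and compactness of the unit sphere,

$$w^\top Hw+C\big[(v_*^\top w)^2+\|g_x(x_*)w\|^2\big]\ge c\|w\|^2\quad\text{whenever } w_N\ge0 .$$

For $w=z$ the bracket is $o(Q)$ as $x\to x_*$, so $z^\top Hz\ge c\|z\|^2-o(Q)$. Increase $K$ so that $K\ge1+\|u_*\|$. The expansion

$$F=v_*^\top z+\tfrac12z^\top Hz+K\|g\|-u_*^\top g+o(\|z\|^2)$$

now gives

$$cQ\le F\le CQ.\tag{9}$$

Thus $x_*$ is stable by Lemma 3.2.

Since $g_1$ is affine, Lemma 3.1(c) yields

$$\bar v=v_*+Hz+g_x(x_*)^\top(\bar u-u_*)+o(\|z\|).\tag{10}$$

Multiply by $z^\top$, and use $Az=g_1$, $g_{2x}(x_*)z=g_2+O(\|z\|^2)$ and $\bar u_2-u_{*2}=O(\|z\|)$. We get $z^\top\bar v\ge cQ-C\|g\|$, whence

$$F\le C\big(\|J^{-1}z\|\,\|J\bar v\|+\|g\|\big).$$

Moreover,

$$\|J^{-1}z\|^2\le C\Big(\|z_B\|^2+\sum_{i\in N}(x^i)^{2-\alpha}\Big)\le CF^{1-\mu}.$$

By (9), the last inequality always holds with $\mu=\alpha/2$. In case (b) it holds with $\mu=0$, because then $\sum_{i\in N}x^i\le Cv_*^\top z$. Consequently $\Delta\ge cF^{1+\mu}$, and (8) becomes $\partial_hF\le-cF^{1+\mu}$.

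For $\mu=0$ the function $F$ decays exponentially. For $\mu>0$, convexity gives $\partial_h(F^{-\mu})\ge c\mu$ as long as $F>0$, so $F\le C(1+t)^{-1/\mu}$. Together with (9), this proves asymptotic stability, (a), (b) and the upper bound in (c).

*Two estimates for $\alpha=1$.* Put $s=\sum_{i\in N}x^i$. We claim that

$$|\partial_hs|\le C_1F,\qquad F\le C(\Delta+s^2).\tag{11}$$

The matrix $GM$ is bounded and $\|Gv_*\|\le Cv_*^\top z$. So (7) gives, for $i\in N$,

$$|\Psi^i|\le C(v_*^\top z+x^i\|z\|+\|g\|)\le CQ .$$

This is the first estimate.

For the second, let $z_0$ be the orthogonal projection of $z$ onto the subspace $\{w:g_x(x_*)w=0,\ w_N=0\}$, which lies in $\mathcal K$. Then $\|z-z_0\|\le C(s+\|g\|+\|z\|^2)$. Multiplying (10) by $z_0^\top$ and using SOSC, we obtain

$$c\|z_0\|\le\|\bar v_B\|+C\|z-z_0\|+o(\|z\|).$$

Therefore $\|z\|^2\le C(\Delta+s^2)$.

It remains to bound $v_*^\top z$. Let $\mathcal A=v_*+\operatorname{range}A^\top$. Its coordinate projections are finitely many closed sets. Hence there is $\eta>0$ with the following property: if an element of $\mathcal A$ has all coordinates outside an index set $I$ smaller than $\eta$ in modulus, then some $v^{I}\in\mathcal A$ vanishes outside $I$. Fix one $v^I$ for each such $I$.

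By (10), the vector $v'=v_*+A^\top(\bar u_1-u_{*1})\in\mathcal A$ equals $\bar v+O(\|z\|)$. Take $I=\{i:|v'^{\,i}|\ge\eta\}$. Since $|z^i|\le Cx^i$ for all $i$,

$$v_*^\top z\le(v^I)^\top z+C\|Az\|\le C\Big(\sum_{i\in I}x^i+\|g\|\Big)\le C(\|Jv'\|^2+\|g\|)\le C(\Delta+\|z\|^2).$$

This completes the proof of (11).

*The lower bound.* Assume the hypotheses of (c). By (8) and (11),

$$\partial_hF\le-2c_0F+C_0s^2$$

for some positive $c_0,C_0$. Put $K_1=C_0/c_0$ and $Z=F-K_1s^2$. We have $\partial_h(s^2)\ge2s\,\partial_hs\ge-2C_1sF$, and $s(t)\to0$. Therefore $\partial_hZ\le-c_0Z$ for large $t$. If $c_0h_*<1$, it follows that either $Z\le0$ for all large $t$, or $Z>0$ for all large $t$.

In the first case $\partial_hs\ge-C_1K_1s^2$, so eventually $\partial_h(1/s)\le2C_1K_1$. This gives the required lower bound.

In the second case $\partial_hF\le-c_0F$ for large $t$, so

$$x^i(t)=O(e^{-c_0t/2}),\qquad i\in N.\tag{12}$$

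We show that this is impossible. Consider the linear program of minimizing $f_x(x_*)^\top w$ subject to $g_x(x_*)w=0$, $w_N\ge0$. Its solution set is $\mathcal K$, and its dual solutions are the multipliers. Every solvable linear program has a strictly complementary primal-dual solution [12]. As SCC fails, there is $w\in\mathcal K$ with $w_N\ne0$. Normalize it by $\sum_{i\in N}w^i/\kappa^i=1$.

The vector $w(x)=w-Sg_{2x}(x)w$ lies in $\ker g_x(x)$, has the same $N$-coordinates as $w$, and tends to $w$ as $x\to x_*$. Hence $w(x)^\top v=w(x)^\top f_x\to0$. Since $v_B\to0$, we get $w_N^\top v_N\to0$.

Put $\ell=\sum_{i\in N}(w^i/\kappa^i)\log x^i$. By Lemma 3.1(b) and $\mathbf T_*$,

$$\partial_h\log x^i\ge\Psi^i/x^i-Ch=-\kappa^iv^i-Ch+o(1),\qquad i\in N.$$

Thus $\partial_h\ell\ge-Ch+o(1)$, and $\liminf\ell(x(t))/t\ge-Ch$. This contradicts (12) if $Ch_*<c_0/2$. $\square$

Under LICQ the function $u(x)$ is continuous at $x_*$, so the multiplier estimates converge as well. Thus part (b) contains the statement of Theorem 3.2 of [11] for positive starting points. The exponents in (a) are attained for $f(x)=x^2/2$ and $\theta(x)=x^\alpha$ on the half-line.

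## 4 PROBLEMS WITH DEGENERATE NONLINEAR CONSTRAINTS

Under MFCQ the estimates of Lemma 3.1 can fail. Infeasibility must then be compared with the distance to the boundary. For positive $x$ define the weighted residual

$$\beta(x)=\|g(x)\|\Big(1+\max_i|\log x^i|\Big).$$

We impose the following condition.

$\mathbf H$. *The set $U$ is bounded and open, and $a$ is a real number. The set $X_a=\{x\in X\cap\bar U:f(x)\le a\}$ is nonempty and contained in $U$, and MFCQ holds at each of its points.*

If the whole feasible level set is compact, $U$ may be any ball containing it. Where $g_x$ has rank $m$, we write $R=g_x^\top(g_xg_x^\top)^{-1}$ and $\pi=I-Rg_x$.

**Lemma 4.1.** *Let $\mathbf H$ and $\mathbf T_1$ hold. There are $\delta,C>0$ and a finite union $V\subset U$ of closed balls, on which $g_x$ has rank $m$, with the following property. If*

$$x_0\in U,\qquad x_0>0,\qquad f(x_0)\le a,\qquad \beta(x_0)\le\delta,\tag{13}$$

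*then the solution of (2) exists for all $t\ge0$, is positive, and stays in $V$. Along it,*

$$\beta(x(t))\le C\beta(x_0)e^{-\tau t/4},\tag{14}$$

*and there is a function $W$ such that*

$$f\le W\le f+C\beta,\qquad \dot W\le-\tfrac12\|Jv\|^2.\tag{15}$$

**Proof.** For $\bar x\in X_a$ take a Mangasarian–Fromovitz direction $\bar d$ with $\bar d^i\ge2$ whenever $\bar x^i=0$. In a small ball about $\bar x$, the corresponding coordinates of $\pi(x)\bar d$ are at least $1$, and the other coordinates of $x$ are bounded away from zero. Cover $X_a$ by finitely many such balls and use a partition of unity. This gives a set $V$ as in the statement with $X_a\subset\operatorname{int}V$, a number $\eta>0$, and a $C^1$ field $d$ near $V$ such that

$$g_x(x)d(x)=0,\qquad d^i(x)\ge1\ \text{ whenever }x^i<\eta .$$

Let $\rho$ exceed the moduli of all coordinates of points of $\bar U$. For positive $x\in V$ put

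$$\lambda^i=\int_{x^i}^{\rho}\frac{ds}{\theta^i(s)}\ge0,\qquad b=d^\top\lambda+b_0 .$$

Along (2) we have $\dot\lambda=v$, $d^\top v=d^\top f_x$ and $\|\dot x\|\le C\|Jv\|$. Hence

$$|\dot b|\le C_1(1+\|Jv\|\,\|\lambda\|),\tag{16}$$

where $C_1$ does not depend on $b_0$. Since $d^\top\lambda\ge\sum_i\lambda^i-C$, we can choose $b_0$ so that $b\ge\|\lambda\|+1+2C_1/\tau$. By $\mathbf T_1$, the function $\tilde\beta=\|g\|b$ lies between two positive multiples of $\beta$. From (4) and (16),

$$\frac{d\tilde\beta}{dt}\le\Big(-\frac\tau2+C_1\|Jv\|\Big)\tilde\beta.\tag{17}$$

Next, $\dot f=-\|Jv\|^2+\tau u^\top g$. We have no bound on $u$. However, $u=R^\top(\dot\lambda-f_x)$, so the term containing $u$ can be integrated by parts. With $q=\tau\lambda^\top Rg$ we obtain

$$\frac d{dt}(f-q)=-\|Jv\|^2-\tau f_x^\top Rg-\tau\lambda^\top(\dot R-\tau R)g\le-\|Jv\|^2+C_2(1+\|Jv\|)\tilde\beta ,$$

and we may assume that $|q|\le C_2\tilde\beta$. Define

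$$W=f-q+K_2\tilde\beta,\qquad K_2=\max\{C_2,\ 2(C_2+1)/\tau\}.$$

The first part of (15) holds. By (17),

$$\dot W\le-\|Jv\|^2-\tilde\beta+C_3\|Jv\|\tilde\beta\le-\tfrac12\|Jv\|^2\quad\text{whenever }\tilde\beta\le\beta_1:=2/C_3^2 .$$

For small $\delta$, compactness shows that (13) implies $x_0\in\operatorname{int}V$ and $\tilde\beta(x_0)<\beta_1$. Let $[0,T)$ be the maximal interval on which the solution exists, is positive, lies in $\operatorname{int}V$ and has $\tilde\beta<\beta_1$. Then

$$\int_0^T\|Jv\|^2dt\le2\big(a+C\beta_1-\min_Vf\big),$$

a bound independent of $x_0$ and $\delta$. The factor in (17) is at most $-\tau/4+C_1^2\|Jv\|^2/\tau$, so (14) holds on $[0,T)$. In particular $\tilde\beta\le\beta_1/2$ there if $\delta$ is small.

By (15) and (4), the trajectory lies in the compact set

$$\{x\in\bar U:\ x\ge0,\ f(x)\le a+C\delta,\ \|g(x)\|\le\delta\}.$$

These sets decrease to $X_a$ as $\delta\downarrow0$, so they lie in $\operatorname{int}V$ for small $\delta$. Finally, (16) and Gronwall's inequality bound $b$ on bounded time intervals, so no coordinate reaches zero in finite time. Hence $T=\infty$. $\square$

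From now on the data are real analytic. We use the fact that the globally subanalytic sets form an o-minimal structure, and we call these sets and the corresponding functions *definable*. We need the following properties [10].

- Sets described by first-order formulas in definable sets are definable, and a definable family of nonempty sets has a definable selection.
- A definable set is a finite union of connected $C^1$ manifolds.
- In a definable family of curves, the domain of each curve splits into a uniformly bounded number of points and intervals on which all coordinates are $C^1$ and monotone.
- A definable function of $r>0$ either vanishes for small $r$ or is asymptotic to a nonzero multiple of a power of $r$ as $r\downarrow0$.

By (4), a trajectory passes through the sets $\{g=sg(x_0)\}$, $0<s\le1$. We need a gradient inequality that is uniform in $s$. Its proof adapts Kurdyka's method [15] of following points where the gradient is nearly smallest on each level. Put

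$$\sigma(x)=\min_u\|D^{1/2}(x)L_x(x,u)\|.$$

Under $\mathbf T_1$ we have $\sigma\le C\|Jv\|$ on bounded sets.

**Lemma 4.2.** *Let $f,g$ be analytic near a finite union $V$ of closed balls.*

*(a) The function $f$ takes finitely many values at the stationary points in $V$.*

*(b) For any $g_0\in\mathbb R^m$ and $\bar f\in\mathbb R$ there are $\vartheta\in[1/2,1)$ and $\kappa,c,r_0>0$ such that $\sigma(x)\ge cr^\vartheta$ whenever*

$$x\in V,\qquad x>0,\qquad f(x)=\bar f+r,\qquad g(x)=sg_0\tag{18}$$

*with $0<r<r_0$ and $0<s\le r^\kappa$.*

*(c) If $f(x)-\bar f\ge c\|x-x_*\|^p$ on $V\cap X$, where $p\ge1$, then one can take $\vartheta=1-1/(2p)$.*

**Proof.** (a) Split the stationary points in $V$ into finitely many connected $C^1$ manifolds, on each of which the set of zero coordinates is constant. A tangent vector $w$ satisfies $g_xw=0$ and vanishes in these coordinates. Hence $f_x^\top w=L_x^\top w=0$, and $f$ is constant on each manifold.

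(b), (c) Let $\psi(r,s)$ be the smaller of $1$ and the infimum of $\sigma$ over the set (18), with $\inf\emptyset=\infty$. The limit $\psi_0(r)=\lim_{s\downarrow0}\psi(r,s)$ exists and is definable. We first show that $\psi_0(r)\ge cr^\vartheta$ for small $r$, with $\vartheta$ as asserted. This is clear unless $\psi_0(r)\to0$ as $r\downarrow0$, so we may assume that $\psi_0<1$ on $(0,r_0)$.

Where $\psi(r,s)<1$, select a definable point $x(r,s)$ satisfying (18) and $\sigma(x(r,s))\le\psi(r,s)+s$. Put $y^i=2\sqrt{x^i}$. Differentiate (18) in $r$ with $s$ fixed. For every $u$ we get

$$1=L_x(x,u)^\top\frac{\partial x}{\partial r}=\big(D^{1/2}(x)L_x(x,u)\big)^\top\frac{\partial y}{\partial r}.$$

Hence $\|\partial y/\partial r\|\ge1/(\psi+s)$ wherever the derivative exists.

The curves $y(\cdot,s)$ consist of a uniformly bounded number of coordinatewise monotone arcs. So the length of the part with parameter in $(0,r)$ is at most a fixed multiple of its diameter. Let $s\downarrow0$. Fatou's lemma and compactness of $V$ give

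$$\int_0^r\frac{dr'}{\psi_0(r')}\le C\operatorname{diam}\{\sqrt x:\ x\in V\cap X,\ \bar f\le f(x)\le\bar f+r\},$$

where the root is taken coordinatewise. The right-hand side is finite. Therefore $\psi_0$ does not vanish identically near zero, and $\psi_0(r)\sim cr^{\vartheta_0}$ with $\vartheta_0<1$. In case (c) the right-hand side is $O(r^{1/(2p)})$, so $\vartheta_0\le1-1/(2p)$. The exponent can always be increased, and the bound on $\psi_0$ follows.

Finally, let $s_0(r)$ be the supremum of the $s\le1$ such that $\psi(r,\cdot)\ge\psi_0(r)/2$ on $(0,s]$. This function is definable and positive for small $r$. Hence $s_0(r)>r^\kappa$ for some $\kappa>0$ and all small $r$. $\square$

**Theorem 4.1.** *Let $\mathbf H$ and $\mathbf T_1$ hold, and let $f,g$ be analytic near $\bar U$. There is $\delta>0$ such that every solution of (2) with a starting point satisfying (13) exists for all $t\ge0$, is positive, has finite length, and converges to a KKT point of Problem (1).*

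**Proof.** By Lemma 4.1, $W$ decreases to a limit $\bar f$, and $r(t)=f(x(t))-\bar f$ tends to zero. Apply Lemma 4.2(b) with $g_0=g(x_0)$, and put

$$\gamma=\min\{\tau/4,\ \tau/\kappa\},\qquad E(t)=W(x(t))-\bar f+e^{-\gamma t}>0 .$$

By (14) and (15),

$$E\le r+Ce^{-\gamma t},\qquad -\dot E\ge\tfrac12\|Jv\|^2+\gamma e^{-\gamma t}.$$

Let $t$ be large. Either $r\le e^{-\gamma t}$, or $r>0$ and $e^{-\tau t}\le r^\kappa$. In the latter case $r^\vartheta\le C\|Jv\|$. Since $2\vartheta\ge1$, in both cases

$$E^{2\vartheta}\le-C\dot E.\tag{19}$$

The classical argument of Łojasiewicz now applies:

$$-\frac d{dt}E^{1-\vartheta}\ge c(-\dot E)^{1/2}\ge c\|Jv\|.$$

Thus $\int_0^\infty\|Jv\|\,dt<\infty$. The trajectory has finite length and converges to a point $\bar x\in X$.

To obtain a multiplier we average in time, as is customary for mirror flows (compare [3, 7, 9]). By (16) and Gronwall's inequality, $\|\lambda(t)\|\le C(1+t)$. Let $\hat v$ be a limit point of $\lambda(t)/t$ as $t\to\infty$. Then $\hat v\ge0$, and $\hat v^i=0$ whenever $\bar x^i>0$.

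Take $\bar w\in\ker g_x(\bar x)$ and put $w(t)=\pi(x(t))\bar w$. Then $w(t)\to\bar w$ and

$$\frac d{dt}(w^\top\lambda)=w^\top f_x+\dot w^\top\lambda,\qquad |\dot w^\top\lambda|\le C(1+t)\|Jv\|.$$

Integrate over $[0,t]$ and divide by $t$. The contribution of $\dot w^\top\lambda$ tends to zero by dominated convergence, so $\bar w^\top\hat v=\bar w^\top f_x(\bar x)$. Hence $\hat v-f_x(\bar x)$ lies in the range of $g_x(\bar x)^\top$, and $\bar x$ is a KKT point. $\square$

**Definition 4.** *The point $x_*$ is asymptotically stable in the weighted sense if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Each positive $x_0$ with $\|x_0-x_*\|+\beta(x_0)<\delta$ generates a positive solution of (2) on $[0,\infty)$, along which $\|x-x_*\|+\beta(x)$ stays below $\varepsilon$ and tends to zero.*

On feasible trajectories $\beta=0$, so for them the weight plays no role. The next theorem is a constrained analogue of the result of Absil and Kurdyka [1] on analytic gradient systems.

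**Theorem 4.2.** *Let $f,g$ be analytic near $x_*\in X$, and let MFCQ at $x_*$ and $\mathbf T_1$ hold. Then $x_*$ is asymptotically stable in the weighted sense if and only if it is a strict local minimizer of Problem (1).*

*If $f(x)-f(x_*)\ge c\|x-x_*\|^p$ for feasible $x$ near $x_*$, then for small $\delta$ each trajectory in Definition 4 satisfies*

$$\|x(t)-x_*\|=O(t^{-1/(p-1)})$$

*when $p>1$, and converges exponentially when $p=1$. Here the constants may depend on the trajectory.*

**Proof.** Let $x_*$ be a strict local minimizer. By Lemma 4.2(a), there are no other stationary points near it. Take an open ball $U$ about $x_*$ of radius less than $\varepsilon/2$. Make it so small that MFCQ holds on $X\cap\bar U$, and that $x_*$ is the only minimizer and the only stationary point there. Choose $a>f(x_*)$ below all values of $f$ on $X\cap\partial U$. Then $\mathbf H$ holds, and Lemma 4.1 and Theorem 4.1 give the required stability.

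Under the growth condition, (19) holds with $\bar f=f(x_*)$ and $2\vartheta=2-1/p$. Hence $E=O(t^{-p/(p-1)})$ for $p>1$, and $E$ decays exponentially for $p=1$. By Robinson's theorem [18], MFCQ implies $\operatorname{dist}(x,X)\le C\|g(x)\|$ for $x\ge0$ near $x_*$. A point $\hat x(t)\in X$ nearest to $x(t)$ therefore satisfies

$$\|\hat x-x\|\le Ce^{-\tau t},\qquad c\|\hat x-x_*\|^p\le E+Ce^{-\tau t}.$$

This proves the rates.

Conversely, assume stability in the weighted sense. Let $x_0$ be positive, feasible and near $x_*$. Along its trajectory $\dot f=-\|Jv\|^2$, so $r=f-f(x_*)$ decreases to zero. Apply Lemma 4.2(b) on a fixed ball about $x_*$, with $g_0=0$ and $\bar f=f(x_*)$. It gives $-d(r^{1-\vartheta})/dt\ge c\|\dot x\|$ while $r>0$. If $r$ reaches zero, the trajectory is constant afterwards. Therefore

$$f(x_0)-f(x_*)\ge c\|x_0-x_*\|^{1/(1-\vartheta)},$$

with $c$ independent of $x_0$.

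Positive feasible points are dense in $X$ near $x_*$. Indeed, if $\bar d$ is a Mangasarian–Fromovitz direction at $x_*$, the integral curves of $\pi(x)\bar d$ preserve $g$ and enter the open orthant. So the last inequality holds for all feasible points near $x_*$, and $x_*$ is a strict local minimizer. $\square$

Under PCQ, analyticity also removes SOSC from the discrete result, and no weight is needed.

**Theorem 4.3.** *Let $f,g$ be analytic near a strict local minimizer $x_*$ at which PCQ holds, and let $\mathbf T_\alpha$ hold with $\alpha\ge1$. Then $x_*$ is asymptotically stable for (2), and for (3) with all sufficiently small $h$.*

**Proof.** Let $x\ge0$ be near $x_*$. Hoffman's bound [14] gives $x'\ge0$ with $g_1(x')=0$ and $\|x'-x\|\le C\|g_1(x)\|$. By the inverse function theorem, a further displacement of size $O(\|g(x)\|)$ in the range of the matrix $S_0$ from Lemma 3.1 produces a point $\hat x\in X$. For large $K$ we thus have

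$$F(x)\ge f(\hat x)-f(x_*)+\|g(x)\|,$$

which is positive for $x\ne x_*$. Lemma 3.2 gives stability and $\liminf\Delta(x(t))=0$. Since $\bar u$ is bounded, some limit point of the trajectory is stationary. By Lemma 4.2(a), this point is $x_*$ if $x_0$ is close enough to $x_*$. Hence $F$ decreases to zero and $x(t)\to x_*$. $\square$

## 5 COUNTEREXAMPLES

In this section we use the quadratic transformation $\theta^i(s)=s$ and write coordinates with subscripts. Variables that vanish at the solution are denoted by $p_j$. The other variables equal $1$ at the solution, and we replace them by $\zeta_i=2\sqrt{x_i}-2$. This analytic change preserves MFCQ, SCC and SOSC. System (2) becomes

$$\dot\zeta=-L_\zeta,\qquad \dot p=-D(p)L_p,$$

where $u$ is determined by $\dot g=-\tau g$.

First consider

$$f=p_1+p_2+\tfrac12(\zeta_1^2+\zeta_2^2),\qquad g=(\zeta_1,\ \ p_1-p_2+\zeta_1^2\zeta_2).$$

MFCQ, SCC and SOSC hold at the origin. The system is smooth near every point with $p=0$ and $\zeta_1\ne0$. By (4), the trajectory from $p=0$, $\zeta_1=\zeta_2=s>0$ is

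$$p=0,\qquad\zeta_1=se^{-\tau t},\qquad\zeta_2=se^{\tau t}.$$

By continuous dependence on initial data, there are positive points arbitrarily near the origin whose trajectories reach $\zeta_2=1/2$. So the origin is not stable in the sense of Definition 3, and $\beta$ cannot be replaced by $\|g\|$ in Theorem 4.2.

Now take $\zeta_1=\zeta_2=s$ and $p_1=p_2=s^4$. These points tend to the origin as $s\downarrow0$, and $\beta\to0$ along them. The equation $\dot g_2=-\tau g_2$ reads

$$-2\tau s^3-s^2(s+u_2s^2)-2s^4u_2=-\tau s^3,$$

so $u_2=-(1+\tau)/(3s)$ is unbounded. One step of (3) multiplies $p_2$ by $1-h(1-u_2)$. For any fixed $h>0$ this factor is negative when $s$ is small. Hence Theorem 4.2 does not extend to (3) with a constant step.

The last example concerns analyticity. Spiralling trajectories of smooth gradient systems are classical [17], and a related contrast between smooth and analytic objectives was found in [4] for follow-the-regularized-leader dynamics. Here we place such spirals arbitrarily near a minimizer satisfying SOSC, and we use them to hold the trajectory at a face containing no KKT point.

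**Theorem 5.1.** *There is a problem (1) with $n=7$, $m=2$ and $C^\infty$ data near a point $x_*$ at which MFCQ, SCC and SOSC hold, with the following property. Every neighborhood of $x_*$ contains a positive feasible point whose trajectory under (2), with $\theta^i(s)=s$, exists for all $t\ge0$, is bounded, and has no KKT limit point.*

**Proof.** *A spiral.* Put $\mu(\phi)=\exp(-1/\sqrt\phi)$. Let $\Phi(w)$, $w=(\phi,\psi)$, be a $C^\infty$ function that is $2\pi$-periodic in both variables, vanishes for $-1\le\phi\le0$, and equals

$$\int_0^\phi\mu(s)(s^2+s^{-2})\,ds-\mu(\phi)\sin(\psi-1/\phi)$$

for $0<\phi\le1$. Such a function exists because all derivatives of this expression tend to zero as $\phi\downarrow0$.

On the curve $\psi=1/\phi$ we have $\nabla\Phi=(\mu\phi^2,-\mu)$. So for $\varepsilon>0$ the system $\dot w=-\varepsilon\nabla\Phi(w)$ has a solution $\bar w(t)$ given by

$$\phi=1/\psi,\qquad\dot\psi=\varepsilon e^{-\sqrt\psi},\qquad\psi(0)=2 .$$

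Here $\psi\to\infty$ and $t\sim2\varepsilon^{-1}\sqrt\psi\,e^{\sqrt\psi}$. Integration by parts gives

$$\int_0^te^{i\psi}dt'=\varepsilon^{-1}\int_2^{\psi(t)}e^{i\psi+\sqrt\psi}\,d\psi=O\big(e^{\sqrt{\psi(t)}}\big)=o(t).\tag{20}$$

*The problem.* Let $p\in\mathbb R^3_+$ and $\zeta=(\rho_1e^{i\phi},\rho_2e^{i\psi})\in\mathbb C^2=\mathbb R^4$. Take a smooth function $\chi$ supported in $(1/2,3/2)$ and equal to $1$ near $1$. For $k\ge1$ put $r_k=4^{-k}$ and $\chi_k=\chi(\rho_1/r_k)\chi(\rho_2/r_k)$. These functions have disjoint supports. With $\omega=e^{2\pi i/3}$ define

$$f=p_1+p_2+p_3+\tfrac12\|\zeta\|^2+\sum_k\varepsilon_kr_k^2\chi_k\Phi(\phi,\psi),$$

$$g=\sum_{j=1}^3\omega^jp_j-\sum_k\varepsilon_k\chi_ke^{i\psi}\big[(\rho_1-r_k)+i(\rho_2-r_k)\big]\in\mathbb C=\mathbb R^2 .$$

Choose $0<\varepsilon_k\le r_k/2$ so small that $\varepsilon_k\operatorname{Lip}(\nabla\Phi)\le1/8$ and the $k$-th terms of both series have $C^k$ norm at most $2^{-k}$. The sums of the series are then $C^\infty$, and they vanish with all derivatives at $\zeta=0$.

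At the origin, MFCQ holds with the direction $p=(1,1,1)$, $\zeta=0$. The multiplier $u=0$ is strictly complementary. The cone $\mathcal K$ is $\{p=0\}$, and $L_{\zeta\zeta}=I$ for every multiplier, so SOSC holds.

*The flow near a torus.* Fix $k$, write $r=r_k$ and $\varepsilon=\varepsilon_k$, and let $\Sigma=\{p=0,\ \rho_1=\rho_2=r\}$. Near $\Sigma$ the matrix $g_\zeta$ has rank $2$. So the system is smooth there, and $w,p$ are coordinates on the invariant manifold $g=0$.

On $\Sigma$ the condition $\dot g=0$ means $L_{\rho_1}=L_{\rho_2}=0$. These two equations give

$$u=(r/\varepsilon)(1+i)e^{i\psi},\qquad L_{p_j}=1+\Lambda_j(w),\qquad\Lambda_j(w)=\langle u,\omega^j\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $\mathbb R^2$. A KKT multiplier at a point of $\Sigma$ would satisfy the same two equations. But $\min_j\Lambda_j\le-|u|/2\le-\sqrt2$, so some $L_{p_j}$ is negative. Hence $\Sigma$ contains no KKT point.

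In the coordinates $w,p$ the feasible flow has the form

$$\dot w=-\varepsilon\nabla\Phi(w)+R_0(w,p),\qquad\dot p_j=-p_j\big(1+\Lambda_j(w)+R_j(w,p)\big),$$

where $R_0,\dots,R_3$ are smooth, periodic in $w$, and zero for $p=0$. By (20),

$$P_j(t):=\exp\Big(-\int_0^t(1+\Lambda_j(\bar w))\,dt'\Big)\le Ce^{-t/2}.$$

For small $\nu>0$ we seek a solution of the form $w=\bar w+\eta$, $p_j=\nu P_j\exp(l_j)$. Following the Lyapunov–Perron method, it suffices to solve

$$\eta(t)=\int_t^\infty\big\{\varepsilon[\nabla\Phi(\bar w+\eta)-\nabla\Phi(\bar w)]-R_0\big\}dt',$$

$$l_j(t)=\int_t^\infty\big\{\Lambda_j(\bar w+\eta)-\Lambda_j(\bar w)+R_j\big\}dt' .$$

Choose $\gamma>0$ with $\gamma\operatorname{Lip}(\Lambda)\le1/8$. Work in the Banach space of continuous pairs $(\eta,l)$ with the norm

$$\sup_{t\ge0}e^{t/2}\big(\|\eta(t)\|+\gamma\|l(t)\|\big).$$

Without the terms $R_j$, the right-hand sides define a map that fixes zero and has Lipschitz constant at most $2(1/8+1/8)=1/2$. On the unit ball we have $\|p\|\le C\nu e^{-t/2}$. There the functions $R_j$ and their derivatives with respect to $\eta$ and $l$ are $O(\|p\|)$. So they add a map whose norm and Lipschitz constant are $O(\nu)$. For small $\nu$ the whole map is a contraction of the unit ball.

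Its fixed point gives a positive feasible trajectory that starts within $2r_k$ of the origin and has all its limit points in $\Sigma$. Since $k$ is arbitrary, the theorem follows. $\square$

## 6 CONCLUSION

Under PCQ and second-order sufficiency, and for transformations of quadratic type, strict complementarity determines only the speed of the stable barrier-projection method. The error decays linearly when it holds and has exact order $1/t$ when it fails. For analytic problems satisfying MFCQ, the flow is asymptotically stable in the weighted sense exactly at the strict local minimizers. Section 5 shows that this statement fails for $C^\infty$ data and fails without the weight.

The step bound $h_*$ obtained here is not explicit. Under MFCQ alone our results cover only the flow with $\alpha=1$. The exponential transformation and variable-step discretizations in that setting remain to be studied.
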